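# Best Arm Identification with Arm Erasures and Timeouts

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study fixed-confidence best arm identification (BAI) with $K$ unit-variance Gaussian arms, when the learner's commands reach an agent through a channel with known erasure probability $\varepsilon$ and no erasure feedback. The agent holds the last received arm through at most $R$ consecutive erasures, and then pulls uniformly random arms until the next reception. Reddy, Karthik and Tan analysed $R=0$ and $R=\infty$ and asked what lies in between. We give one explicit formula for the optimal expected stopping time, averaged over the labellings of the arms. It holds for every instance with a unique best arm, every $\varepsilon$ and every known $R$. It is tight up to polylogarithmic factors and a factor $\log(1/\delta)$, where $\delta\le 1/10$ is the error probability. The formula has a sharp threshold. For a fixed instance and fixed $\delta$, as $\varepsilon\uparrow1$, the stopping time falls from $(1-\varepsilon)^{-2+o(1)}$ to $(1-\varepsilon)^{-1+o(1)}$ while $R$ is only of order $\log\frac1{1-\varepsilon}$, and we find the exponent throughout this transition. The formula also confirms, up to the factors above, the conjecture that holding forever is the best choice of $R$. Finally, it shows that the published lower bound for $R=0$ fails on some instances.**

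## I. Introduction

In best arm identification, a learner samples finitely many unknown distributions, called arms, and must name the one with the largest mean. When every requested arm is actually pulled, the number of samples needed is, up to logarithmic factors, the sum $H$ of the inverse squared gaps [2], [3]. This paper determines the corresponding quantity when requests can be lost without the learner's knowledge.

### A. Motivation and Problem Setup

Reddy, Karthik and Tan [1] introduced BAI with arm erasures. A learner sends arms to a remote agent, such as a drone. Each transmission arrives with probability $p:=1-\varepsilon$, and the learner sees only the rewards. They considered two responses to an erasure: the agent pulls a random arm, or it repeats the last received arm.

In [1, Sec. V] they joined these into a family, in which the agent holds its arm through $R$ erasures and then times out to random pulls. They left open the lower bound for an agent with memory, conjectured that $R=\infty$ is best, and asked how the complexity interpolates between the two ends. We answer these questions at fixed confidence, up to logarithmic factors.

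### B. Analytical Challenges and Contributions

Let $q$ be, up to a factor of two, the fraction of time in which the agent follows a command. Timeouts shrink the differences between mean rewards by about $q$, which suggests a complexity of $H/q^2$. However, a received command produces a *run* of rewards from one arm, and a run may be recognisable among random pulls. We measure this by a number $V_a\in[q^2/2,q]$, the *visibility* of arm $a$. Theorem 1 shows that the complexity is

$$\sum_{a\ne1}\frac{n+\Delta_a^{-2}}{\max\{V_1,V_a\}},\qquad n=\min\{R+1,\lfloor1/p\rfloor\},$$

where arm $1$ is best and the $\Delta_a$ are the gaps. The prediction $H/q^2$ would require $R\approx p^{-1/2}$ to bring the stopping time down to $1/p$. In fact a logarithmic $R$ attains this exponent, and we find the exact constant (Corollary 4).

The lower bound must handle a hidden Markov process driven by an adaptive learner. Revealing the erasures gives away too much. We instead reveal a random superset of the reception times, which cuts the process into short pieces while keeping the receptions hidden.

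The upper bound must detect runs against an unknown Gaussian mixture, and then deduce the *order* of two means. We use two elimination rules and a comparison between the visibilities of different arms (Lemma 9).

### C. Related Works

Arm erasures were introduced for regret minimisation in [4], with $R=\infty$. There the overhead is of order $K/p$ up to logarithms, even with feedback [5]. For BAI with $R=\infty$, [1, Thm. 3] gives a high-probability upper bound of order $H+K/p$, up to logarithms. For memoryless command channels, [6] gives an upper bound based on unmixing mean rewards, which has order $H/p^2$ when $R=0$. Its coding schemes need positive zero-error capacity, which the erasure channel lacks. In [7] the learner observes the pulled arm. We know of no earlier bounds for $0<R<\infty$.

Visibility is related to sparse mixture detection [8]–[11] and its block-structured version [12]. The proof of Corollary 4 from Theorem 1 is a large-deviation calculation of the kind in [10], [11]. Those works test a given null from passively collected data. Here the null is unknown and the sampling is adaptive.

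We also borrow several tools:

- successive elimination [2], with repeated commands and discarded initial rewards [1], [4];
- averaging over labellings and comparison with a tied model [13];
- Hellinger chain rules [14];
- low-complexity approximation of Gaussian mixtures [15].

## II. Preliminaries

There are $K\ge2$ arms. Arm $a$ has law $\nu_a=\mathcal N(\mu_a,1)$, and we use the same symbol for a law and its density. An *instance* is a vector $\boldsymbol\mu\in\mathbb R^K$ with a unique largest entry.

In slot $t\in\mathbb N_0$ the learner sends a command $A_t\in[K]$. It is received with probability $p=1-\varepsilon\in(0,1)$, independently of everything else. Fix $R\in\mathbb N_0\cup\{\infty\}$. If a command was received in slots $t-R,\dots,t$, the agent *obeys* the latest one by pulling that arm. Otherwise the agent is *idle* and pulls a fresh uniform arm, so the reward has law

$$m:=\frac1K\sum_{a=1}^K\nu_a .$$

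For $R=\infty$, the agent of [1] keeps a single random arm until its first reception. Our proofs cover that convention too.

The learner knows $\varepsilon$ and $R$ and observes only the rewards. A policy stops after $\tau$ slots and names an arm. It is *$\delta$-PC* if, on every instance, it stops almost surely and errs with probability at most $\delta$. Since arm labels are arbitrary, we study

$$T_\delta(\boldsymbol\mu):=\inf_{\delta\text{-PC policies}}\ \frac1{K!}\sum_{\sigma}\mathbb E_{\sigma\boldsymbol\mu}[\tau],$$

where $\sigma$ ranges over permutations of the arms.

In the analysis, $\mu_1>\mu_2\ge\dots\ge\mu_K$, $\Delta_a:=\mu_1-\mu_a$, and $H:=\sum_{a\ge2}\Delta_a^{-2}$. Put

$$n:=\min\{R+1,\lfloor1/p\rfloor\},\quad q:=np,\quad \ell:=\log\frac eq,\quad \Lambda:=\log\frac{K(2+\|\boldsymbol\mu\|_\infty+1/\Delta_2)}{p}.$$

Then $1\le\ell\le\Lambda$, and either $n=R+1$ or $q>1/2$. The letters $c,C$ denote positive universal constants that may change from line to line. The constants in $\Theta(\cdot)$ and $O(\cdot)$ are also universal.

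## III. The Sample Complexity for Every Holding Time

Let $L_a^{(j)}(x):=\prod_{i=1}^j\nu_a(x_i)/m(x_i)$ and $f(z):=q^2z^2/(1+qz)$. Write $\mathbb E_m$ and $\mathbb E_a$ for expectations over i.i.d. samples from $m$ and from $\nu_a$. Define

$$V_a^{(j)}:=\mathbb E_m f\big(L_a^{(j)}\big)=q\,\mathbb E_a\left[\frac{qL_a^{(j)}}{1+qL_a^{(j)}}\right],\qquad V_a:=V_a^{(n)}.\tag{1}$$

Thus $V_a/q$ is the average posterior probability given to a true run of arm $a$, when its prior odds against random pulls are $q$. The function $f$ is convex and $L_a^{(j)}$ is a martingale under $m$. Hence $V_a^{(j)}$ is nondecreasing in $j$, and $q^2/2\le V_a^{(j)}\le q$. Set

$$\Gamma:=\sum_{a=2}^K\frac{n+\Delta_a^{-2}}{\max\{V_1,V_a\}}.$$

**Theorem 1:** For every instance $\boldsymbol\mu$, every $\varepsilon\in(0,1)$, every $R\in\mathbb N_0\cup\{\infty\}$ and every $\delta\le1/10$,

$$c\,\Gamma/\ell\ \le\ T_\delta(\boldsymbol\mu)\ \le\ C\Lambda^8\,\Gamma\log(1/\delta).$$

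One $\delta$-PC policy, depending only on $(K,\varepsilon,R,\delta)$, attains the upper bound on every instance and under every labelling.

Sections IV and V prove the two bounds. We first draw the consequences.

### A. Two Regimes

Let $D:=D(\nu_1\|m)>0$ be the Kullback–Leibler divergence, and let $Z:=\sum_{a}e^{-\Delta_a^2/4}$.

**Lemma 2:**

1) $V_1\ge\frac14\min\{q,q^2e^{nD}\}$ and $D\ge\log(K/Z)-\frac14$.
2) If the means of the arms in a set $I$ lie in an interval of length $d$, then $V_a\le\min\{q,\,q^2(e^{d^2}K/|I|)^n\}$ for all $a\in I$.

*Proof:* A convex function of a Gaussian vector is at most its mean with probability at least $1/2$ [16]. The function $-\log L_1^{(n)}$ is a sum of log-sum-exp functions, so it is convex. Hence $L_1^{(n)}\ge e^{nD}$ with $\nu_1^n$-probability at least $1/2$, and (1) gives the first claim. By Jensen's inequality, $D\ge-\frac12\log(2\pi e)-\log\mathbb E_1m(X)$. Since $\mathbb E_1m(X)=Z/(K\sqrt{4\pi})$, the second claim follows.

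For part 2, convexity of $1/x$ gives

$$\int\frac{\nu_a^2}{m}\le\frac K{|I|^2}\sum_{b\in I}\int\frac{\nu_a^2}{\nu_b}\le\frac{K}{|I|}e^{d^2}.$$

Now use $f(z)\le q^2z^2$. ∎

**Corollary 3:**

1) If $n\Delta_K^2\le1$, then $\Gamma=\Theta(H/q^2)$.
2) If $nD\ge\log(1/q)$, then $\Gamma=\Theta(H/q+K/p)$.
3) $\Gamma$ is nonincreasing in $R$, and $\Gamma=\Theta(H+K/p)$ for $R=\infty$.

*Proof:* In the first case, Lemma 2 with $I=[K]$ gives $V_a=\Theta(q^2)$, and $n\le\Delta_a^{-2}$ for $a\ge2$. In the second case it gives $V_1\ge q/4$. For part 3, write

$$V_a/n=p\,\mathbb E_m\big[q(L_a^{(n)})^2/(1+qL_a^{(n)})\big].$$

The integrand increases with $q$ and is convex in $L_a^{(n)}$, so $V_a/n$ is nondecreasing in $n$. For $R=\infty$ we have $q>1/2$, so $V_a=\Theta(1)$. ∎

Part 3 proves the conjecture of [1] up to the factors in Theorem 1. In the regime of part 2, erasure feedback can save no more than those factors, by Proposition 7 below.

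### B. A Sharp Threshold

Let $\psi(s):=\log\int\nu_1^s\,m^{1-s}$, which is $(s-1)$ times the Rényi divergence of order $s$.

**Corollary 4:** Fix $\boldsymbol\mu$ and $\delta\le1/10$. Let $p\downarrow0$ with $R/\log(1/p)\to r\in[0,\infty]$. Then

$$T_\delta(\boldsymbol\mu)=p^{-\varphi(r)+o(1)},\qquad \varphi(r):=\max_{1\le s\le2}\{s-r\psi(s)\},\qquad\varphi(\infty):=1.$$

Here $\varphi(0)=2$, and $\varphi(r)=1$ if and only if $r\ge1/D$.

*Proof:* Let $r<\infty$. Then $q=p^{1+o(1)}$. The proof of Lemma 9 shows that $V_2\le V_1$, so $\Gamma=p^{o(1)}/V_1$. For $s\in[1,2]$ we have $f(z)\le(qz)^s$, and hence $V_1\le q^se^{n\psi(s)}$.

For the reverse bound, take a maximising $s$ and put $x:=r\psi'(s)-1$. Then $x=0$ if $1<s<2$, $x\ge0$ if $s=1$, and $x\le0$ if $s=2$. In each case $\min\{x,2x\}=sx$. Under the tilted density $\nu_1^sm^{1-s}e^{-\psi(s)}$, Chebyshev's inequality gives $qL_1^{(n)}=p^{-x+o(1)}$ with probability tending to one. On that event, $f(L_1^{(n)})\ge p^{o(1)}(qL_1^{(n)})^s$. Changing measure gives $V_1\ge p^{o(1)}q^se^{n\psi(s)}$.

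Thus $V_1=p^{\varphi(r)+o(1)}$, and Theorem 1 applies. The threshold is $1/D$ because $\psi$ is convex, with $\psi(1)=0$ and $\psi'(1)=D$. The case $r=\infty$ follows from Corollary 3, part 3. ∎

**Remark 5:** For $R=0$, [1, Prop. 1] asserts a lower bound of at least $2\log(\frac1{4\delta})H/p^2$. This does not hold for all instances. Take $\delta=1/10$, $p=1/K$, $\mu_1=0$, $\mu_2=-K^{-1/2}$, and $\mu_a=-K-a$ for $a\ge3$. The asserted bound has order $K^3$. However, $Z\le3$, so $V_1\ge c/K$ by Lemma 2, and our policy has $\mathbb E[\tau]=O(K^2\log^8K)$. The reward following a command is a Gaussian mixture, which can be far more informative than a Gaussian with the same mean.

## IV. Lower Bound

Fix a $\delta$-PC policy with $\delta\le1/10$, and precede it by a uniformly random relabelling of the arms. Its expected stopping time on $\boldsymbol\mu$ is then the average in the definition of $T_\delta$. Let it keep sending arbitrary commands after it stops.

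Write $P$ for the true model. For $a\ge2$, let $P^a$ be the *tied model*, in which obeying command $a$ yields rewards from $\nu_1$. Nothing else changes. In particular, idle slots still yield $m$. Let $E$ be the event that the policy stops and names arm $1$. Commands $1$ and $a$ are interchangeable under $P^a$, so

$$P(E)\ge0.9,\qquad P^a(E)\le0.5.\tag{2}$$

For finite measures, let $\mathrm{Hel}(Q,Q'):=\frac12\int(\sqrt{dQ}-\sqrt{dQ'})^2$. This is subadditive over sums of measures, and is at most $\frac12\int(dQ-dQ')^2/(dQ+dQ')$. For probability measures, it is at most the total variation distance and at most $D(Q\|Q')$.

**Lemma 6:** Let $P,Q$ be laws of a sequence $Y_1,Y_2,\dots$. Let $d_i$ be the value of $\mathrm{Hel}$ between the two conditional laws of $Y_i$ given the past. Let $N$ be a stopping time, and let $E\subseteq\{N<\infty\}$ be determined by $Y_1,\dots,Y_N$. If $P(E)-Q(E)\ge0.4$, then $\mathbb E_P\sum_{i\le N}d_i\ge1/250$.

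*Proof:* Let $N'$ be the first $i\ge0$ with $d_1+\dots+d_{i+1}>1/50$. It is a stopping time. Fix $j$ and stop the sequence at $N'\wedge j$. The affinity $\int\sqrt{dP\,dQ}$ of the stopped laws is the expectation of $\prod_{i\le N'\wedge j}(1-d_i)$ under the normalised geometric means of the conditional laws. It is therefore at least $49/50$, so the total variation distance is at most $1/5$.

Letting $j\to\infty$ gives $P(E,\,N\le N')\le Q(E)+1/5$. Hence $P(N>N')\ge1/5$, and on this event the sum exceeds $1/50$. ∎

### A. Revealing All Erasures

**Proposition 7:** For $\delta\le1/10$, we have $T_\delta(\boldsymbol\mu)\ge c(H/q+K/p)$, even if the learner has erasure feedback.

*Proof:* Before stopping, let command $a$ be obeyed in $N_a$ slots and received $N_a'$ times. Apply Lemma 6 with $Y_1$ containing the erasure pattern, the idle draws and the learner's randomness, and with one reward per later step. This gives $\Delta_a^2\,\mathbb E N_a\ge c$. The two models agree until $a$ is received, so (2) also gives $\mathbb EN_a'\ge0.4$.

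By Wald's identity, $\sum_a\mathbb EN_a'\le p\,\mathbb E\tau$. Each reception is obeyed for at most $R+1$ slots, so $\sum_a\mathbb EN_a\le\min\{1,(R+1)p\}\,\mathbb E\tau\le2q\,\mathbb E\tau$. Summing the two lower bounds over $a$ finishes the proof. ∎

If $q>1/4$, then $\Gamma\le32(H+K/p)$, and the lower bound of Theorem 1 follows. For the rest of this section, assume $q\le1/4$, so that $n=R+1$.

### B. The Information in One Run

Write $L_a=L_a^{(n)}$, and define

$$h_a:=\mathbb E_m\frac{q^2(L_1-L_a)^2}{1+qL_1+qL_a},\qquad g_a:=\max\{V_1,V_a\}\min\{1,\ell n\Delta_a^2\}.$$

**Lemma 8:** $h_a\le Cg_a$.

*Proof:* Put $W=\log(L_1/L_a)$. Since $(L_1-L_a)^2\le(L_1^2+L_a^2)\min\{1,W^2\}$,

$$h_a\le\sum_{b\in\{1,a\}}q\,\mathbb E_b\left[\frac{qL_b}{1+qL_b}\min\{1,W^2\}\right]\le V_1+V_a.$$

It remains to treat $s^2:=n\Delta_a^2\le1$. Under $\nu_b^n$ we have $W=s\xi\pm s^2/2$ with $\xi$ standard normal, so $W^2\le2s^2(\xi^2+1)$. The event $\xi^2\le4\ell$ contributes at most $10\ell s^2V_b$ to the $b$-th term. Its complement contributes at most

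$$2qs^2e^{-\ell}\,\mathbb E\big[(\xi^2+1)e^{\xi^2/4}\big]\le Cq^2s^2\le Cs^2V_b.\qquad∎$$

### C. Revealing a Superset of the Receptions

Generate the receptions in two stages. Each slot is independently a *candidate* with probability $1/(2n)$. Each candidate is independently a reception with probability $\theta:=2q\le1/2$.

The *window* of a candidate $t$ is $\{t,\dots,t+n-1\}$. A *cluster* is a maximal chain of candidates with overlapping windows, and its *span* is the union of these windows. Outside the spans, the agent is idle.

Let $Y_1$ contain the candidate set and the learner's randomness. Each later $Y_i$, in time order, is either the reward vector of a span or one reward outside the spans. Let $N$ be the step during which the policy stops. Only spans contribute to the sum in Lemma 6.

Fix a cluster with candidates $t_1,\dots,t_k$, and condition on the past. All earlier receptions have expired. The indices of the receptions in this cluster form the set $I\subseteq[k]$ with probability $\omega_I=\theta^{|I|}(1-\theta)^{k-|I|}$. Let $Q_I$ and $Q_I^a$ be the laws of the span's rewards given $I$, in the true and tied models. Both $Q_\emptyset$ and $Q_\emptyset^a$ are products of $m$. Split this common component into $k$ equal parts. The span's contribution $d^a$ then satisfies

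$$d^a\le\sum_{j=1}^k\mathrm{Hel}\Big(\tfrac{\omega_\emptyset}kQ_\emptyset+\omega_{\{j\}}Q_{\{j\}},\ \tfrac{\omega_\emptyset}kQ_\emptyset+\omega_{\{j\}}Q^a_{\{j\}}\Big)+\sum_{|I|\ge2}\omega_I\,\mathrm{Hel}(Q_I,Q_I^a).$$

*One reception.* The density of $Q_{\{j\}}$ with respect to $Q_\emptyset$ is $L_{A_{t_j}}$, evaluated on the window of $t_j$. The tied model replaces $L_a$ by $L_1$. Under $Q_\emptyset$, the rewards in this window are independent of $A_{t_j}$. Also, $\omega_{\{j\}}/\omega_\emptyset\in[2q,4q]$. Hence the $j$-th term is at most $8k\,h_a\,Q_\emptyset(A_{t_j}=a)$.

*Several receptions.* The total variation and divergence bounds give

$$\mathrm{Hel}(Q_I,Q_I^a)\le\min\{1,n\Delta_a^2\}\sum_{j\in I}Q_I(A_{t_j}=a)\le\frac{2g_a}{q^2}\sum_{j\in I}Q_I(A_{t_j}=a).$$

Moreover, $\sum_{|I|\ge2}\omega_I|I|\le\sum_I\omega_I|I|(|I|-1)\le\theta^2k^2$.

Divide by $g_a$, use Lemma 8, and sum over $a$. For every past,

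$$\sum_{a\ge2}d^a/g_a\le Ck^2.\tag{3}$$

If $t$ is a candidate, let $k_t$ count the candidates of its cluster from $t$ onwards. Otherwise let $k_t=0$. A chain continues with probability at most $1/2$ at each step, so $\mathbb Ek_t^2\le3/n$. The variable $k_t$ is independent of $\{\tau>t\}$, which depends only on earlier slots. By (2), Lemma 6 and (3),

$$\sum_{a\ge2}\frac1{250\,g_a}\le C\,\mathbb E\sum_{t<\tau}k_t^2\le\frac{C\,\mathbb E\tau}n.$$

Since $\sum_{a\ge2}n/g_a\ge\Gamma/(2\ell)$, the lower bound of Theorem 1 is proved. ∎

## V. Successive Elimination with Template Scanning

### A. Comparing Visibilities

Our algorithm handles arms close to the best arm using only the visibility $V_1$. The next lemma shows that it can afford to do so. Let $M$ be the largest number of arms whose means lie in a closed interval of length one.

**Lemma 9:** $(H+nM)/V_1\le C\Gamma$.

*Proof:* Let $F:=|\{a:\Delta_a\le4\}|$, $\kappa:=e^{-8}/2$, and $b_0:=\max\{2,\lfloor\kappa F\rfloor\}$.

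*Step 1: $V_b\le V_1$ for $2\le b\le b_0$.* Put $d=\Delta_b/2$, $x_0=\mu_1-d$, and $u_j=d-\Delta_j$. For $y>0$, let $m_\pm=m(x_0\pm y)$. The sign of $m_+-m_-$ is the sign of

$$\sum_je^{-u_j^2/2}\sinh(u_jy).$$

If $b=2$, the first two terms cancel and the rest are negative. Otherwise $b\le\kappa F$. Each term with $j<b$ is then at most $\sinh(dy)$. At least $F/2$ terms have $b\le j\le F$, and each is at most $-e^{-8}\sinh(dy)$. The remaining terms are negative. In both cases, $m_+\le m_-$.

Let $X\sim m$ and condition on $|X-x_0|=y$. Put $\alpha=\nu_1(x_0+y)$ and $\beta=\nu_1(x_0-y)\le\alpha$. The ratio $\nu_1(X)/m(X)$ takes the values $\alpha/m_+$ and $\beta/m_-$. The ratio $\nu_b(X)/m(X)$ takes the values $\beta/m_+$ and $\alpha/m_-$, which lie between those two. The conditional means are equal. Hence every convex function has at least as large an expectation at the first ratio as at the second. Replacing the $n$ independent factors in (1) one at a time gives $V_b\le V_1$.

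*Step 2: summation.* We have $b_0-1\ge\kappa F/3$, and $\Delta_a^{-2}$ is nonincreasing in $a$. Step 1 therefore gives

$$\Gamma V_1\ge c\Big(nF+\sum_{a=2}^F\Delta_a^{-2}\Big).$$

The rest of $H$ is at most $M\sum_{j\ge4}j^{-2}\le M$. It remains to show that $nM\le C\Gamma V_1$, which is immediate if $F\ge M/8$.

If $F<M/8$, then $Z\le F+M\sum_{j\ge4}e^{-j^2/4}\le M/4$, so $e^D\ge eK/M$ by Lemma 2. The two parts of that lemma now give $V_b\le4V_1$ for all $M$ arms in a fullest unit interval. At least $M/2$ of these are suboptimal, so $\Gamma\ge nM/(8V_1)$. ∎

### B. The Algorithm

Let $J:=\lceil\ell\rceil+1$, $k:=\lfloor n/J\rfloor$, and $w:=n-k\ge n/2$. The algorithm works in epochs $i=1,2,\dots$, with

$$\delta_i:=\frac{4^{-i}}{10},\qquad G_i:=\min\Big\{R,\Big\lceil\frac1p\log\frac{2^i}{\delta_i}\Big\rceil\Big\},\qquad B_i:=\sqrt{2\log\frac{2^{i+1}n}{\delta_i}}.$$

A *frame* for arm $a$ sends $a$ for $G_i+w$ slots and records the last $w$ rewards.

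A *template* is a tuple $\gamma=(u,B,v,Q)$, where $u,v$ are rational, $B$ is a positive integer, and $Q$ is a polynomial with rational coefficients. Fix a prefix-free binary encoding whose length $|\gamma|$ is proportional to the total number of digits in $\gamma$. Then $\sum_\gamma e^{-|\gamma|}\le1$. With $\bar x$ the average of the coordinates of $x\in\mathbb R^w$, define

$$S_\gamma:=\Big\{x\in[u-B,u+B]^w:\ \prod_{j=1}^wQ\Big(\frac{x_j-u}B\Big)\le v\Big\},$$

$$S_\gamma^+:=\big\{x:\ x\ge y\text{ coordinatewise for some }y\in S_\gamma,\ \ \bar x\ge u+2/\sqrt w\big\}.$$

Each $S_\gamma^+$ is an *increasing* set: raising a coordinate never leaves it.

After $N$ rounds of epoch $i$, let $\widehat P_a$ be the empirical law of the $N$ vectors recorded for an active arm $a$. Let $X_{\max}$ be the largest reward recorded so far in the epoch, and put

$$\alpha_\gamma:=\sqrt{\frac{|\gamma|+\log(K2^{i+2}/\delta_i)}N}.$$

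Arm $a$ is *beaten* if, for some active arm $b$ and some template $\gamma$, one of the following holds:

$$\sqrt{\widehat P_b(S_\gamma^+)}-\sqrt{\widehat P_a(S_\gamma^+)}>3\alpha_\gamma;\tag{E1}$$

$$\sqrt{\widehat P_a(S_\gamma)}-\sqrt{\widehat P_b(S_\gamma)}>3\alpha_\gamma\quad\text{and}\quad u+B+2B_i\le X_{\max}.\tag{E2}$$

Rule (E1) says that $a$ produces too few high runs. Rule (E2) says that $a$ produces runs far below a reward already seen. Only the finitely many templates with $\alpha_\gamma<1$ need to be checked.

---

**Algorithm 1** Successive Elimination with Template Scanning – SETS

**Input:** $K$, $\varepsilon$, $R$. For $i=1,2,\dots$:

1. Discard all data and make all arms active.
2. While at least two arms are active, and another round keeps the epoch within $2^i$ frames:
   - play one frame for each active arm;
   - deactivate all beaten arms.
3. If exactly one arm is active, return it.

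---

The policy of Theorem 1 runs SETS $\lceil8\log(1/\delta)\rceil$ times in succession and names a most frequent answer.

### C. Frames and Templates

Call a frame *ideal* if the agent is idle in it until its first reception. Couple each real frame with an ideal one that uses the same erasures, uniform draws and noises. Their recorded vectors agree if $G_i=R$, or if one of the first $G_i$ commands is received. The ideal vectors for arm $a$ are i.i.d., with a law that we denote by $P_a$.

In an ideal frame, the set $\mathcal O$ of recorded slots in which the agent obeys has a law that does not depend on $a$. Consider the $k+1\le G_i+1$ slots ending with the first recorded slot. A reception in any of them is obeyed throughout the recording. Since $q/J\le(k+1)p\le1$,

$$\Pr(\mathcal O=[w])\ge\rho:=q/(2J).$$

Also, $\Pr(\mathcal O\ne\emptyset)\le\min\{1,(R+w)p\}\le2q$.

Now condition on $\mathcal O$. The law $\nu_1$ stochastically dominates both $\nu_a$ and $m$. So, for every increasing set $S$,

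$$P_1(S)-P_a(S)\ge\rho\big(\nu_1^w(S)-\nu_a^w(S)\big)\ge0,\qquad P_1(S)\le m^w(S)+2q\,\nu_1^w(S).\tag{4}$$

For a template $\gamma$, put $z_\gamma:=\Pr(\mathcal O=\emptyset)\,m^w(S_\gamma)$. Then

$$P_a(S_\gamma)\ge z_\gamma+\rho\,\nu_a^w(S_\gamma)\ \text{ for all }a,\qquad P_1(S_\gamma)\le z_\gamma+2^{-i}\ \text{ if }\mu_1\ge u+B+B_i.\tag{5}$$

The second inequality holds because a reward from arm $1$ is then at most $u+B$ with probability at most $e^{-B_i^2/2}$.

The next lemma shows that a short template captures the visibility of each arm, although $m$ is unknown.

**Lemma 10:** For every arm $a$, there are a template $\gamma$ and a number $\lambda\in(0,1/q]$ with $|\gamma|\le C\Lambda^2$, $B\le C\sqrt\Lambda$ and $|u-\mu_a|\le w^{-1/2}$, such that

$$S_\gamma\subseteq\{L_a^{(w)}\ge\lambda\},\qquad q^2\lambda\,\nu_a^w(S_\gamma)\ge cV_a/\ell^2.$$

*Proof:* Let $U_j:=\mathbb E_a\min\{1,qL_a^{(j)}\}$. By (1), $V_a^{(j)}\le qU_j\le2V_a^{(j)}$.

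*Step 1: shortening the run.* Split $n$ samples into $J$ blocks, possibly empty, of size $k$ or $k+1$. The $J$ likelihood ratios obtained by omitting one block have product $(L_a^{(n)})^{J-1}$. So one of them is at least $(L_a^{(n)})^{1-1/J}$. Since $q^{-1/J}\le e$, we have $\min\{1,qz\}\le e\min\{1,qz^{1-1/J}\}$ for all $z>0$. Bound the largest of the $J$ resulting terms by their sum and take expectations. By monotonicity of $V_a^{(j)}$ in $j$,

$$V_a\le2eJ\,V_a^{(w)}\le2eJ\,qU_w.$$

*Step 2: choosing a level.* Write $L=L_a^{(w)}$. Consider the $O(\ell)$ levels $\lambda_j=2^{-j}/q$, from $j=0$ down to the first level that is at most $1/4$. Then

$$\min\{1,qL\}\le q/4+2\sum_jq\lambda_j\mathbf 1\{L\ge\lambda_j\}.$$

Since $U_w\ge q/2$, some level $\lambda'\in[1/8,1/q]$ satisfies $q\lambda'\nu_a^w(L\ge\lambda')\ge cU_w/\ell$. In particular, $\nu_a^w(L\ge\lambda')\ge cq/\ell$.

*Step 3: approximation.* Choose a rational $u$ with $O(\Lambda)$ digits within $w^{-1/2}$ of $\mu_a$. Choose $B\le C\sqrt\Lambda$ so that the complement of the box $[u-B,u+B]^w$ has $\nu_a^w$-probability at most $\frac12\nu_a^w(L\ge\lambda')$. With $\zeta=u+By-\mu_a$, consider

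$$g(y):=\frac{m(u+By)}{\nu_a(u+By)}=\frac1K\sum_be^{(\mu_b-\mu_a)\zeta-(\mu_b-\mu_a)^2/2}.$$

This function is entire, and $g\ge1/K$ on the real line. On the complex disc $|y|\le2$ we have $|g|\le e^{(2B+1)^2/2}$. By Cauchy's estimate, its $j$-th Taylor coefficient has modulus at most $2^{-j}e^{C\Lambda}$.

Truncate the series at degree $O(\Lambda)$ and round each coefficient to $O(\Lambda)$ digits. This gives a polynomial $Q$ with $|Q-g|\le1/(4Kw)$ on $[-1,1]$. Hence, on the box,

$$\tfrac34\le L(x)\prod_jQ\big((x_j-u)/B\big)\le\tfrac43.$$

Choose $v\in[4/(3\lambda'),2/\lambda']$ with $O(\Lambda)$ digits. Then $S_\gamma$ contains the part of $\{L\ge\lambda'\}$ inside the box, and $S_\gamma\subseteq\{L\ge3\lambda'/8\}$. Take $\lambda=3\lambda'/8$. ∎

### D. Performance Characterisation

**Theorem 11:** On every instance, and from every initial state of the agent, SETS errs with probability at most $1/4$ and uses at most $C\Lambda^8\Gamma$ slots in expectation.

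*Proof:* Call epoch $i$ *good* if the following four events hold.

1) Real and ideal recorded vectors agree in every frame played.
2) Every recorded reward is within $B_i$ of the mean of the arm pulled.
3) For all $a$, all $N\le2^i$, all $\gamma$ and both $S\in\{S_\gamma,S_\gamma^+\}$, the first $N$ ideal vectors satisfy $\big|\sqrt{\widehat P_a(S)}-\sqrt{P_a(S)}\big|\le\alpha_\gamma$.
4) One of the first $N_0:=\lceil\rho^{-1}\log(1/\delta_i)\rceil$ ideal frames of arm $1$ has $\mathcal O=[w]$.

Given the past, each event fails with probability at most $\delta_i$. For events 1, 2 and 4, this follows from the choices of $G_i$, $B_i$ and $N_0$. For event 3, the binary divergence satisfies $\mathrm{kl}(x,y)\ge(\sqrt x-\sqrt y)^2$. By the Chernoff bound, each inequality therefore fails with probability at most $2e^{-N\alpha_\gamma^2}$, and a union bound applies. We now consider a good epoch.

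*Arm 1 is never beaten.* Rule (E1) would contradict (4). Suppose the second condition of (E2) holds. Since $X_{\max}\le\mu_1+B_i$, we get $\mu_1\ge u+B+B_i$. By (5),

$$P_1(S_\gamma)\le P_b(S_\gamma)+2^{-i}\le P_b(S_\gamma)+\alpha_\gamma^2.$$

So the first condition of (E2) fails.

*Elimination by (E1).* Take the template of Lemma 10 for arm $1$, and put $S=S_\gamma^+$ and $\sigma=\nu_1^w(S)$. Under a product measure, increasing events are positively correlated [17]. Hence $\sigma\ge c\,\nu_1^w(S_\gamma)$. The ratio $\nu_1/m$ is increasing, so $L_1^{(w)}\ge\lambda$ on $S$. Thus $m^w(S)\le\sigma/\lambda$, and (4) gives $P_1(S)\le3\sigma/\lambda$.

On $S$ we have $\bar x\ge\mu_1+w^{-1/2}$, so $\nu_a^w/\nu_1^w\le e^{-\sqrt w\Delta_a}$ there. By (4), $P_1(S)-P_a(S)\ge\frac12\rho\sigma\min\{1,\sqrt w\Delta_a\}$. Therefore

$$\big(\sqrt{P_1(S)}-\sqrt{P_a(S)}\big)^2\ge\frac{(P_1(S)-P_a(S))^2}{4P_1(S)}\ge\frac{cV_1}{\ell^4}\min\{1,n\Delta_a^2\}.$$

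Rule (E1) applies once the left side exceeds $25\alpha_\gamma^2$. Put $\Xi_i:=C\ell^4(\Lambda^2+i)$. Every arm $a\ge2$ thus survives at most

$$\Xi_i\,\frac{n+\Delta_a^{-2}}{nV_1}\quad\text{rounds.}\tag{6}$$

*Elimination by (E2).* Take the template of Lemma 10 for arm $a$, and now put $\sigma=\nu_a^w(S_\gamma)$. Call $a$ *far* if $\Delta_a\ge B+1+3B_i$. After $N_0$ rounds, $X_{\max}\ge\mu_1-B_i$, so a far arm satisfies the second condition of (E2). We have $z_\gamma\le\sigma/\lambda$ and $\rho\le1/\lambda$. Hence, for a far arm, (5) gives

$$\sqrt{P_a(S_\gamma)}-\sqrt{P_1(S_\gamma)}+\alpha_\gamma\ge\sqrt{z_\gamma+\rho\sigma}-\sqrt{z_\gamma}\ge\sqrt{\rho^2\sigma\lambda/8}\ge c\sqrt{V_a}/\ell^2.$$

Since $N_0\le C\ell i/V_a$, a far arm survives at most $\Xi_i/V_a$ rounds. It also has $\Delta_a\ge1$. Together with (6), this shows that it survives at most $2\Xi_i/\max\{V_1,V_a\}$ rounds.

*Total cost.* At most $CM\sqrt{\Lambda+i}$ arms are not far. Sum (6) over these arms, apply Lemma 9, and add the cost of the far arms. Arm $1$ uses no more frames than the longest-surviving suboptimal arm. A good epoch therefore returns arm $1$ whenever

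$$2^i\ge C\,\Xi_i\sqrt{\Lambda+i}\ \Gamma/n.$$

We have $1\le\Gamma/n\le e^{C\Lambda}$. So this condition holds for all $i\ge i_0$, for some $i_0\le C\Lambda$ with $2^{i_0}\le C\Lambda^{13/2}\Gamma/n$.

Epoch $i$ lasts at most $Cn\,i2^i$ slots. For $i>i_0$, it is reached with probability at most $4\delta_{i-1}$. The expected number of slots is thus at most

$$Cn\,i_02^{i_0}+Cn\sum_{i}i2^i4^{-i}\le C\Lambda^8\Gamma.$$

An error requires an epoch that is not good, which has probability at most $4\sum_i\delta_i<1/4$. ∎

Theorem 11 applies to each run conditionally on the earlier runs. By the Azuma–Hoeffding inequality, a strict majority of the $\lceil8\log(1/\delta)\rceil$ answers is correct with probability at least $1-\delta$. This completes the proof of Theorem 1.

## VI. Discussion and Future Work

Holding an arm has two separate benefits. It raises the fraction $q$ of obeyed slots, and this gain continues until $R\approx1/p$. It also lets the learner recognise those slots, which replaces the penalty $1/q^2$ by $1/q$. For a fixed instance, the second gain is complete once $R\approx\log(1/p)/D$, and it cannot be seen from conditional mean rewards.

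Several questions remain. Our bounds differ by a factor $\log(1/\delta)$ as well as by powers of $\Lambda$, so they do not determine the limiting constant as $\delta\downarrow0$, which [1] also asks about. We have not optimised the power of $\Lambda$. SETS scans a very large family of templates, and we do not know whether a polynomial-time learner attains $\Gamma$. Finally, Lemmas 2 and 8–10 use the Gaussian form of the rewards, and it would be useful to know for which other families the formula persists.

## References

[1] K. S. Reddy, P. N. Karthik, and V. Y. F. Tan, "Best arm identification with arm erasures," in *Proc. IEEE ISIT*, 2024, pp. 2293–2298.

[2] E. Even-Dar, S. Mannor, and Y. Mansour, "Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems," *J. Mach. Learn. Res.*, vol. 7, pp. 1079–1105, 2006.

[3] A. Garivier and E. Kaufmann, "Optimal best arm identification with fixed confidence," in *Proc. COLT*, 2016, pp. 998–1027.

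[4] O. A. Hanna, M. Karakas, L. F. Yang, and C. Fragouli, "Multi-arm bandits over action erasure channels," in *Proc. IEEE ISIT*, 2023, pp. 1312–1317.

[5] M. Karakas, O. Hanna, L. F. Yang, and C. Fragouli, "Does feedback help in bandits with arm erasures?" arXiv:2504.20894, 2025.

[6] M. Karakas, O. Hanna, L. F. Yang, and C. Fragouli, "Best-arm identification with noisy actuation," arXiv:2604.02255, 2026.

[7] K. S. Reddy, P. N. Karthik, N. Karamchandani, and J. Nair, "Best arm identification in bandits with limited precision sampling," arXiv:2305.06082, 2023.

[8] Y. I. Ingster, "Some problems of hypothesis testing leading to infinitely divisible distributions," *Math. Methods Statist.*, vol. 6, pp. 47–69, 1997.

[9] D. Donoho and J. Jin, "Higher criticism for detecting sparse heterogeneous mixtures," *Ann. Statist.*, vol. 32, pp. 962–994, 2004.

[10] T. T. Cai and Y. Wu, "Optimal detection for sparse mixtures," arXiv:1211.2265, 2012.

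[11] S. Kotekal, "Statistical limits of sparse mixture detection," *Electron. J. Statist.*, vol. 16, pp. 4982–5018, 2022.

[12] J. Kou and G. Walther, "Large-scale inference with block structure," *Ann. Statist.*, vol. 50, pp. 1541–1572, 2022.

[13] M. Simchowitz, K. Jamieson, and B. Recht, "The simulator: Understanding adaptive sampling in the moderate-confidence regime," in *Proc. COLT*, 2017.

[14] T. S. Jayram, "Hellinger strikes back: A note on the multi-party information complexity of AND," in *Proc. APPROX–RANDOM*, 2009.

[15] S. Ghosal and A. W. van der Vaart, "Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities," *Ann. Statist.*, vol. 29, pp. 1233–1263, 2001.

[16] S. Kwapień, "A remark on the median and the expectation of convex functions of Gaussian vectors," in *Probability in Banach Spaces, 9*. Birkhäuser, 1994, pp. 271–272.

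[17] T. E. Harris, "A lower bound for the critical probability in a certain percolation process," *Proc. Cambridge Philos. Soc.*, vol. 56, pp. 13–20, 1960.
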